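# A UNION BOUND SUFFICES FOR NON-EXACT RECOVERY IN GROUP TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study noiseless group testing with $k$ defectives placed uniformly among $p$ items, where the decoder returns $L\ge k$ items and must capture a fraction $1-\alpha^*$ of the defectives. Scarlett and Cevher proved that for fixed $\alpha^*$ and $L=o(p)$, the success probability vanishes below $(1-\alpha^*)k\log_2\frac pL$ tests, even with adaptivity. We derive this theorem from a single union bound, which shows that $n$ tests succeed with probability at most $2^{n+k}(L/p)^{(1-\alpha^*)k}$. The proof needs no asymptotic estimates and no optimization. We also give a self-contained proof of their accompanying achievability theorem, whose non-adaptive full-recovery part assumes $k=O(\sqrt{p/L})$.

**Keywords:** Group testing, strong converse, list decoding, partial recovery, union bound

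## 1. INTRODUCTION

In group testing, a few defective items must be located by testing pools of items. The area and its applications are surveyed in [2]. This paper concerns the number of tests needed when the defectives only have to be located approximately.

The defective set $S$ is uniform among the $k$-element subsets of $\{1,\dots,p\}$. A test with pool $X\subseteq\{1,\dots,p\}$ returns

$$Y=\mathbb 1\{X\cap S\ne\emptyset\}. \tag{1}$$

A procedure makes at most $n$ tests, and may use randomness independent of $S$. It is *adaptive* if its pools may depend on earlier outcomes, and *non-adaptive* otherwise. It ends by returning a list $\mathcal L$ of $L$ items, where $1\le k\le L\le p$. For $\alpha^*\in[0,1)$, its error probability is

$$P_{\rm e}(L,\alpha^*):=\mathbb P\big[|\mathcal L\cap S|<(1-\alpha^*)k\big]. \tag{2}$$

We write $P_{\rm c}:=1-P_{\rm e}(L,\alpha^*)$, and use the abbreviations

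$$r:=p/L,\qquad m:=\lceil(1-\alpha^*)k\rceil .$$

Thus, success means that at least $m$ defectives are listed. Limits are taken as $p\to\infty$, and $L=o(p)$ means that $r\to\infty$.

### 1.1. Previous Work

For exact recovery, Baldassini, Johnson and Aldridge [3] obtained $P_{\rm c}\le 2^n/\binom pk$ by counting outcome sequences. Partial recovery with $L=k$ was treated in [4], and the strong converse for all $L=o(p)$ is the main theorem of Scarlett and Cevher [1]. Their proof counts the defective sets for which a given list succeeds, obtaining

$$\sum_{d\le\alpha^*k}\binom{p-L}{d}\binom{L}{k-d}. \tag{3}$$

It then passes to the largest term, estimates both binomial coefficients, maximizes over $d/k$ (with separate attention to $d/k\to0$), and cancels the result against an expansion of $\log\binom pk$. A later treatment of noisy non-adaptive tests [5, Thm. 5] uses Fano's inequality, which does not give the strong converse.

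The achievability theorem of [1] merges items into groups and then invokes recovery theorems from [4, 6] and Hwang's algorithm [7]. For $L=k\to\infty$ with $k=o(p)$, it was later shown that the factor $1-\alpha^*$ can be attained non-adaptively [8]. One-sided recovery criteria are studied in [9].

### 1.2. Contributions

Our main contribution is a proof of the converse of [1], at full strength, that never forms the sum (3). We take a union bound over the test outcomes together with $k$ further bits, which record which defectives are listed. Each resulting event has probability at most $(L/p)^m$, and this completes the argument. Both ingredients are standard: the count of outcomes is that of [3], and the rest is the usual union bound for a hypergeometric tail. The simplification lies in using them in place of (3). We know of no earlier proof of the theorem that does so.

We also prove the achievability theorem of [1] without invoking any recovery theorem. Here we use the following existing ideas:

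- The grouping is from [1], and the Bernoulli design is that of [4].
- Near and far competitors are treated separately, and near ones are excluded through the tests that they leave unexplained, as in [9, 10].
- The inequality $\min\{1,u\}\le u^\epsilon$ is Gallager's device [11], used for group testing in [12].
- The adaptive procedure is a form of binary splitting [7], stopped early as discussed in [8].

## 2. MAIN RESULTS

This section contains the statements, and Section 3 contains the proofs. Tests are noiseless except in Sections 2.3 and 3.3.

### 2.1. Negative Result

The following result contains [1, Thm. 1].

**Theorem 1.** *For all $1\le k\le L\le p$ and $\alpha^*\in[0,1)$, every procedure with at most $n$ tests, adaptive or not, satisfies*

$$P_{\rm c}\le 2^{n+k}\Big(\frac Lp\Big)^{m}. \tag{4}$$

*In particular, if $\alpha^*$ is fixed and $L=o(p)$, then along any sequence on which $P_{\rm e}(L,\alpha^*)$ stays bounded away from one,*

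$$n\ge(1-\alpha^*)\Big(k\log_2\frac pL\Big)(1-o(1)). \tag{5}$$

No growth condition is placed on $k$, and the case $\alpha^*=0$ is included.

### 2.2. Positive Results

The next result contains [1, Thm. 2].

**Theorem 2.** *Let $1\le k\le L\le p$.*

*(i) For every $\alpha^*\in[0,1)$, some adaptive procedure has $P_{\rm e}(L,\alpha^*)=0$ with $n\le m\log_2\frac pL+5k$.*

*(ii) Let $L=o(p)$. Assume either that $\alpha^*\in(0,1)$ is fixed, or that $\alpha^*=0$ and $k=O(\sqrt{p/L})$. Then some non-adaptive procedure has $P_{\rm e}(L,\alpha^*)\to0$ with*

$$n\le\Big(k\log_2\frac pL\Big)(1+o(1)). \tag{6}$$

By (4) and part (i), for any fixed positive target success probability, the optimal number of adaptive tests is $m\log_2\frac pL+O(k)$. The $k$ extra bits in our union bound therefore cost nothing beyond the order of this remainder.

### 2.3. Noisy Tests

Noisy analogs of both theorems are asserted without proof in [1, Sec. 2.3]. We prove the one for the converse, and make no claim about noisy achievability. Let $H_2$ denote binary entropy in bits.

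**Theorem 3.** *Fix $\rho\in(0,\frac12)$, $\alpha^*\in[0,1)$ and $\eta\in(0,1)$, and let $k\le L=o(p)$. Suppose that each outcome is flipped independently with probability $\rho$. Then $P_{\rm e}(L,\alpha^*)\to1$ for any procedure, adaptive or not, with*

$$n\le(1-\eta)\,\frac{(1-\alpha^*)\,k\log_2\frac pL}{1-H_2(\rho)}. \tag{7}$$

## 3. PROOFS

### 3.1. Proof of Theorem 1

By conditioning on the procedure's own randomness and adding dummy tests, we may assume that the list is a function $\mathcal L(\mathbf y)$ of the outcomes $\mathbf y\in\{0,1\}^n$. Let $S_1,\dots,S_k$ be the defectives in uniformly random order.

Fix $\mathbf y\in\{0,1\}^n$ and a set $I\subseteq\{1,\dots,k\}$ of size $m$. Since $\mathcal L(\mathbf y)$ is a fixed set of $L$ items (we do not condition on observing $\mathbf y$),

$$\mathbb P\big[S_i\in\mathcal L(\mathbf y)\text{ for all }i\in I\big]=\prod_{j=0}^{m-1}\frac{L-j}{p-j}\le\Big(\frac Lp\Big)^m. \tag{8}$$

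Success requires this event for some pair $(\mathbf y,I)$, and there are at most $2^n\cdot2^k$ pairs. This proves (4).

Taking logarithms gives $n\ge(1-\alpha^*)k\log_2 r-k-\log_2(1/P_{\rm c})$. This is (5) when $r\to\infty$ and $P_{\rm c}$ is bounded away from zero. ∎

### 3.2. Proof of Theorem 2

Let $g=\lfloor L/k\rfloor\ge L/(2k)$. Split the items into $N=\lceil p/g\rceil$ groups of size at most $g$, so that $k\le N\le3kr$. Every pool will be a union of groups. Let $A$ be the set of groups that contain a defective, so $|A|\le k$. Both decoders select at most $k$ groups, and return their union padded to size $L$.

**Part (i).** Divide the groups into $k$ blocks, each containing at most $\lceil3r\rceil\le4r$ groups. Test all groups remaining in the current block together. If the outcome is negative, move to the next block. Otherwise, find a member of $A$ in the block by binary search, using at most $\log_2r+3$ tests. Select it, remove it from the block, and repeat.

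Stop when $m$ groups have been selected or no block remains. In the first case at least $m$ defectives are listed, and in the second case all are. The number of tests is at most $k+m(\log_2r+4)\le m\log_2r+5k$.

**Part (ii).** Fix $\epsilon\in(0,\frac16]$, and set

$$n=\lceil(1+10\epsilon)k\log_2r\rceil,\qquad \delta=\epsilon^{1/\epsilon},\qquad t=kr^{-1/2-\epsilon}.$$

Put each group in each test independently with probability $q=1-2^{-1/k}\le1/k$. A test then misses $j$ given groups with probability $2^{-j/k}$. Call a set $B$ of groups *consistent* if the positive tests are exactly those that meet $B$. The decoder selects a smallest consistent set $\hat B$. Since $A$ is consistent, $|\hat B|\le|A|\le k$.

We first show that, uniformly over fixed $S$,

$$\mathbb P\big[|A\setminus\hat B|\ge t\big]\to0. \tag{9}$$

For a candidate $B$ with $|B|\le|A|$, write $D=A\setminus B$ and $F=B\setminus A$, so that $|F|\le|D|$. We exclude the candidates with $|D|\ge t$ in two steps, using the standard bound $\sum_{i\le d}\binom Ni\le(eN/d)^d$ for $1\le d\le N$.

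*Far candidates: $|F|=j\ge\delta k$.* A test distinguishes $B$ from $A$ if it misses $B$ and meets $D$, or if it misses $A$ and meets $F$. These events are disjoint, and each has probability at least $\frac12(1-2^{-j/k})$. Hence, $B$ is consistent with probability at most $2^{-nj/k}\le r^{-(1+10\epsilon)j}$.

The number of such $B$ is at most $2^k\binom Nj\le(Cr)^j$, where $C=3e\,2^{1/\delta}/\delta$. The probability that some far candidate is consistent is therefore at most $\sum_{j\ge1}(Cr^{-10\epsilon})^j\to0$.

*Near candidates: $|F|<\delta k$ and $|D|=d\ge t$.* Fix $D$, and let $M$ count the tests that meet $D$ and miss $A\setminus D$. Then $M$ is binomial with $n$ trials and parameter

$$\pi\ge2^{-(k-d)/k}(1-2^{-d/k})=\frac{2^{d/k}-1}{2}\ge\frac{d\ln2}{2k}.$$

It follows that

$$\mathbb E[\epsilon^M]\le e^{-n\pi(1-\epsilon)}\le r^{-(1+10\epsilon)(1-\epsilon)d/2}. \tag{10}$$

For $B$ to be consistent, all $M$ of these tests must meet $F$. Conditionally on the placements of the groups in $A$, a given $F$ achieves this with probability at most $(q\delta k)^M\le\delta^M$. Since $|F|\le d$, there are at most $(3ekr/d)^d$ choices of $F$. The conditional probability that some choice works is thus at most

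$$\min\Big\{1,\Big(\frac{3ekr}{d}\Big)^d\delta^M\Big\}\le\Big(\frac{3ekr}{d}\Big)^{\epsilon d}\epsilon^M,$$

where we used $\min\{1,u\}\le u^\epsilon$ and $\delta^\epsilon=\epsilon$.

Now average using (10), sum over the at most $(ek/d)^d$ choices of $D$, and apply $k/d\le r^{1/2+\epsilon}$. The probability that some near candidate with $|D|=d$ is consistent is at most

$$\Big(e(3e)^\epsilon\,r^{(1+\epsilon)(1/2+\epsilon)+\epsilon-(1+10\epsilon)(1-\epsilon)/2}\Big)^d\le(4r^{-\epsilon})^d,$$

because the exponent of $r$ equals $-2\epsilon+6\epsilon^2\le-\epsilon$. The sum over $d\ge1$ tends to zero, which proves (9).

*From groups to items.* Let $W$ be the number of defectives that share a group with another defective. Then $|S\setminus\mathcal L|\le|A\setminus\hat B|+W$. Averaging over $S$,

$$\mathbb E[W]\le k(k-1)\frac{g-1}{p-1}\le\frac kr,$$

so Markov's inequality gives $\mathbb P[W\ge t]\le r^{-1/2+\epsilon}\to0$. Together with (9), this shows that with probability tending to one,

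$$|S\setminus\mathcal L|<2kr^{-1/2-\epsilon}. \tag{11}$$

For fixed $\alpha^*>0$, the right-hand side is eventually below $\alpha^*k$. If $k=O(\sqrt r)$, it is eventually below one, and then $S\subseteq\mathcal L$. In either case, $P_{\rm e}(L,\alpha^*)\to0$ for each fixed $\epsilon$. Letting $\epsilon\to0$ sufficiently slowly gives (6). ∎

### 3.3. Proof of Theorem 3

We combine (8) with the classical typicality argument for strong converses; see [13] for its use in adaptive group testing. As before, assume that the procedure is deterministic and makes exactly $n$ tests. Let $K=k\log_2r\to\infty$, and note that $n=O(K)$.

Let $\mathbf Z\in\{0,1\}^n$ record the flips, let $P_{\mathbf Z}$ be its distribution, and define

$$\lambda=2^{-nH_2(\rho)+K^{2/3}},\qquad T=\{\mathbf z:P_{\mathbf Z}(\mathbf z)\le\lambda\}.$$

The variable $-\log_2P_{\mathbf Z}(\mathbf Z)$ has mean $nH_2(\rho)$ and variance $O(K)$. Chebyshev's inequality therefore gives $\mathbb P[\mathbf Z\notin T]\to0$.

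An outcome sequence $\mathbf y$ determines the pools, so $\mathbf y$ and $S$ together determine the flips. Hence, the observed sequence $\mathbf Y$ satisfies $\mathbb P[\mathbf Y=\mathbf y,\ \mathbf Z\in T\mid S]\le\lambda$. Applying (8) with a union bound over $I$, we obtain

$$P_{\rm c}\le o(1)+\lambda\sum_{\mathbf y}\mathbb P\big[|\mathcal L(\mathbf y)\cap S|\ge m\big]\le o(1)+\lambda\,2^{n+k}r^{-m}.$$

By (7) and $k=o(K)$, the last term is at most $2^{-\eta(1-\alpha^*)K+o(K)}\to0$. ∎

## 4. CONCLUSION

The strong converse for list decoding with partial recovery follows from one union bound over at most $2^{n+k}$ events. In the noiseless adaptive setting, the resulting bound is sharp to within $O(k)$ tests for any fixed positive success probability. With one added application of Chebyshev's inequality, the argument also covers symmetric noise. The noiseless achievability theorem of [1], under its original assumptions, needs only elementary estimates as well.
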